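# The Price of Determinism: Sharp Adaptive Sample Complexity for Average-Reward RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** With oblivious sampling from a generative model, weakly communicating average-reward MDPs have sample complexity $\Theta(SAH\varepsilon^{-2}\log(SA/\delta))$. Here $S$ and $A$ count states and actions, and $H$ bounds the optimal bias span. We determine how far adaptive sampling can improve this rate, and find that the answer depends on how much the returned policy may randomize. If it may depart from a deterministic policy on a long-run fraction $\omega\in[1/S,1]$ of its steps, then for sufficiently small $\varepsilon$ the minimax complexity is
$$\Theta\Big(\frac{SH}{\varepsilon^2}\Big(A\log\frac1\delta+\log\frac1\omega\Big)\Big).$$
Thus randomized stationary policies can be learned with no $\log(SA)$ factor, while deterministic policies require an additional $\Omega(SH\varepsilon^{-2}\log S)$ samples. The term $\log(1/\omega)$ is absent when the diameter is bounded. The main technical step uses Kac's formula to limit how strongly unobserved transitions can amplify the learner's mistakes.

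## 1 Introduction

Every finite MDP has a deterministic optimal policy, so one might expect a deterministic output to cost a learner nothing. For oblivious sampling, Zurek and Chen (2026) confirm this. Their plug-in method finds an $\varepsilon$-optimal deterministic policy from $O(SAH\varepsilon^{-2}\log(SA/\delta))$ samples, and their matching lower bound covers randomized policies. For adaptive sampling, the known lower bound has $\log(1/\delta)$ in place of $\log(SA/\delta)$ (Wang, Wang and Yang, 2022). We show that the truth within this gap depends on the class of output policies.

Our first contribution is a lower bound. An adaptive learner whose policy randomizes on at most a fraction $\omega$ of its steps needs $\Omega(SH\varepsilon^{-2}\log\min\{S,1/\omega\})$ samples. The hard MDPs contain transitions that are too rare to observe, yet steer the chain into the places where the learner erred.

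Our second contribution is a matching algorithm for small $\varepsilon$. With unrestricted randomization it uses $O(SAH\varepsilon^{-2}\log(1/\delta))$ samples on every weakly communicating MDP. To our knowledge this is the first span-based bound without a $\log(SA)$ factor. It is also the first separation between the sample complexities of deterministic and randomized stationary policies in this problem.

Our third contribution is the analysis behind the algorithm. The usual reduction to discounted MDPs certifies a policy from every state, which forces a union bound. We instead let the policy be suboptimal on a constant fraction of the state space, and prove that its unknown stationary distribution is unlikely to concentrate there.

## 2 Notation and Problem Setup

We write $\mathrm{sp}(u)=\max u-\min u$, and $pu$ for the expectation of $u$ under a distribution $p$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. Inequalities between vectors are entrywise.

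**MDPs.** An MDP has states $\mathcal S$, actions $\mathcal A$, an unknown kernel $P$, and known rewards $r\in[0,1]^{SA}$. We assume $S,A\ge2$. A stationary policy $\pi$ induces a transition matrix $P_\pi$. We identify a stationary distribution $\nu$ of $P_\pi$ with the state-action distribution $\nu(s,a)=\nu(s)\pi(a\mid s)$.

**Connective properties.** An MDP is *weakly communicating* if it consists of a closed communicating class and states that are transient under every policy. A policy that gives every action positive probability then has exactly one recurrent class, namely that closed class.

**Average reward.** In a weakly communicating MDP the optimal gain $\rho^\star$ is constant, and the optimal bias $h^\star$ satisfies (Puterman, 1994)
$$\rho^\star+h^\star(s)=\max_a\{r(s,a)+P_{sa}h^\star\}.$$
For $H\ge2$, let $\mathfrak M_H$ be the class of weakly communicating MDPs with $\mathrm{sp}(h^\star)\le H$. It contains all MDPs of diameter at most $H$ (Bartlett and Tewari, 2009). A policy is *$\varepsilon$-optimal* if its gain is at least $\rho^\star-\varepsilon$ from every initial state. Equivalently, $\nu r\ge\rho^\star-\varepsilon$ for each of its stationary distributions $\nu$.

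**Randomization rate.** Define
$$\mathrm{rand}(\pi)=\max_\nu\sum_s\nu(s)\big(1-\max_a\pi(a\mid s)\big),$$
where $\nu$ ranges over the stationary distributions of $P_\pi$. This is the long-run fraction of steps on which $\pi$ does not take its most likely action. It is zero for deterministic policies.

### 2.1 Sampling Model

A query $(s,a)$ returns an independent sample from $P_{sa}$. An *adaptive* algorithm may choose each query, and its stopping time, using earlier answers. An *oblivious* algorithm fixes its queries in advance.

An algorithm is *$(\varepsilon,\delta,\omega)$-correct* on a class if, on each MDP in the class, with probability at least $1-\delta$ it returns a stationary $\varepsilon$-optimal policy with $\mathrm{rand}(\pi)\le\omega$. The choice $\omega=1$ imposes no restriction. Algorithms know $H$, and $\delta\in(0,1/16]$ throughout.

## 3 Related Work

| Sampling | Output | Complexity, in units of $SH/\varepsilon^2$ | Reference |
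|---|---|---|---|
| Oblivious | deterministic or randomized | $\Theta(A\log(SA/\delta))$ | Zurek and Chen (2026) |
| Adaptive | deterministic | $\Omega(A\log(1/\delta))$ | Wang, Wang and Yang (2022) |
| Adaptive | deterministic | $\Omega(A\log(1/\delta)+\log S)$ | **Theorem 1** |
| Adaptive | $\mathrm{rand}\le\omega$, $\omega\ge1/S$ | $\Theta(A\log(1/\delta)+\log(1/\omega))$ | **Theorems 1 and 2** |

*Table 1: Span-based bounds, each under the parameter restrictions of the cited result.*

**Average-reward MDPs.** Discounted reductions (Jin and Sidford, 2021; Wang, Wang and Yang, 2022) led to the rate $\widetilde O(SAH/\varepsilon^2)$ (Zurek and Chen, 2024). The closest work is Zurek and Chen (2026), who find the exact oblivious rate and show that it has the same form for the span and diameter classes.

**Removing logarithms.** Adaptivity removes the logarithm of the number of arms in bandits (Even-Dar, Mannor and Mansour, 2006). Zamir et al. (2026) obtain log-free regret and PAC bounds for episodic MDPs at high accuracy. Their guarantee concerns a fixed horizon and initial distribution, so it does not control stationary distributions.

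**Techniques.** We draw on the following earlier ideas.

- Our lower bounds use the two-state gadgets of Jaksch, Ortner and Auer (2010). The proof of Theorem 1(b) adapts the randomized-policy decoder of Zurek and Chen (2026). The cost of recovering many noisy bits goes back to Feige et al. (1994).
- Separating time scales is classical in metastability (Freidlin and Wentzell, 1984). Lemma 10 is in the spirit of the perturbation bounds of Solan and Vieille (2003).
- Lemma 4 is a pointwise form of the total-variance argument (Azar, Munos and Kappen, 2013).
- We use the explore-then-verify scheme of Karnin (2016). T. Wang (2026) uses a flow that covers all other flows to allocate samples, whereas we mix such a flow into the output policy.

## 4 Main Results

### 4.1 Sample Complexity Lower Bounds

**Theorem 1.** *Let $\omega\in[0,1]$, and consider an adaptive algorithm that is $(\varepsilon,\delta,\omega)$-correct on $\mathfrak M_H$. Let $Q$ be its worst-case expected number of queries on this class.*

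*(a) If $\varepsilon\le1/100$ and $\min\{S,1/\omega\}\ge112$, then $Q\gtrsim SH\varepsilon^{-2}\log\min\{S,1/\omega\}$.*

*(b) If $\varepsilon\le1/(50S)$, then $Q\gtrsim SAH\varepsilon^{-2}\log(1/\delta)$.*

The instances in (a) are unichain under every policy. Hence (a) holds even if optimality is required from only one initial state. Part (b) is a version of the bound of Wang, Wang and Yang (2022) for randomized outputs.

### 4.2 Matching Upper Bounds

**Theorem 2.** *There is an absolute constant $K$ with the following property. For $\omega\in[1/S,1]$ and $\varepsilon\le(SA)^{-KS^2}$, some adaptive algorithm is $(\varepsilon,\delta,\omega)$-correct on $\mathfrak M_H$ and always makes at most*
$$K\,\frac{SH}{\varepsilon^2}\Big(A\log\frac1\delta+\log\frac1\omega\Big)$$
*queries.*

Together, Theorems 1 and 2 determine the minimax complexity up to constants in this range. (When $1/\omega<112$, part (b) suffices.) For fixed $A$ and $\delta$, deterministic policies need $\Omega(\log S)$ times as many samples as randomized ones. Theorem 2 also shows that the lower bound of Zurek and Chen (2026) does not extend to adaptive algorithms.

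The threshold on $\varepsilon$ is uniform in $H$, $\delta$ and $\omega$, but it is exponentially small in $S$. Theorem 2 therefore identifies the leading term as $\varepsilon\to0$, and does not settle moderate accuracies. For bounded diameter a polynomial threshold suffices.

**Theorem 3.** *There is an absolute constant $K$ with the following property. For $D\ge2$, $\omega\in[1/S,1]$ and $\varepsilon\le(SA)^{-K}$, some adaptive algorithm is $(\varepsilon,\delta,\omega)$-correct on all MDPs of diameter at most $D$ and always makes at most $K\,SAD\varepsilon^{-2}\log(1/\delta)$ queries.*

At $\omega=1/S$, Theorems 1 and 3 separate the span class from the diameter class.

## 5 Proof Ideas

### 5.1 Amplification of Mistakes

Take many small gadgets, each with one good action, and connect them by extremely rare transitions that occur mainly under the good action. If a policy takes the good action of gadget $i$ with probability $p_i$, that gadget has stationary weight roughly proportional to $1/p_i$. The smaller the probability left on a misjudged action, the longer the chain stays with the mistake. This forces a policy with randomization rate $\omega$ to judge all but an $O(\omega)$ fraction of the gadgets correctly.

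### 5.2 Limiting the Amplification

For the upper bound we must handle arbitrary unobserved transitions. Let $\nu$ be the stationary distribution, let $\mathcal C$ be a set of states, and let $T(y)$ be the expected time to hit $\mathcal C$ from $y$. Kac's formula (Kac, 1947) gives
$$\frac1{\nu(\mathcal C)}=\sum_{s\in\mathcal C,\,a}\nu(s,a\mid\mathcal C)\,(1+P_{sa}T).\tag{1}$$
The coefficients $1+P_{sa}T$ are unknown and may be enormous. However, they are positive and do not depend on the policy inside $\mathcal C$. Suppose all likely outputs have conditional distributions $\nu(\cdot\mid\mathcal C)$ that agree entrywise up to some factor. Then a mistake in $\mathcal C$ can inflate $\nu(\mathcal C)$ by only that factor.

We make this factor polynomial in $|\mathcal C|A/\omega$ by mixing in a little of every plausibly good behavior. It then suffices to verify the policy in $\mathcal C$ at a confidence level that depends on $|\mathcal C|$ rather than on $S$.

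### 5.3 Blocks

This plan needs sets in which we control the conditional distribution. A pigeonhole argument over time scales provides *blocks* that can be traversed much faster than they can be left. This is the only step that needs exponentially small $\varepsilon$. Each block is then learned from its own samples.

## 6 Block Decomposition

Let $K_0$ be a large absolute constant. No implied constant in Sections 6–8 depends on it. Set
$$N=SA,\quad L=K_0\log\tfrac1\delta,\quad n=\Big\lceil\frac{LH}{\varepsilon^2}\Big\rceil,\quad\sigma=N\varepsilon,\quad\theta=\frac{\sigma^2}H,\quad\beta=\frac1{15N},\quad\Gamma=K_0N^9.$$
We assume $\varepsilon\le1/\Gamma$ and $\omega\ge1/S$. We construct an $O(\varepsilon)$-optimal policy and rescale $\varepsilon$ at the end.

### 6.1 The Pilot Sample

Draw $n$ samples from each pair, and let $\widetilde P$ be the empirical kernel. Call two distributions $p,p'$ *close* if $\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2\le\theta$.

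The KL divergence dominates this sum. By Chernoff's bound, each entry therefore satisfies $(\sqrt{\widetilde P}-\sqrt P)^2\le\theta/S$ except with probability $2e^{-n\theta/S}$. So with probability at least $1-2NSe^{-LN^2/S}\ge1-e^{-L}$, the rows $P_{sa}$ and $\widetilde P_{sa}$ are close for all $(s,a)$. By convexity, so are corresponding rows of $P_\pi$ and $\widetilde P_\pi$ for every $\pi$.

From now on we condition on a pilot sample with this property. For a distribution $p$ regarded as a transition from $s$, write $\mathcal E_p(u)=\sum_yp(y)(u(y)-u(s))^2$.

**Lemma 4.** *Let $p,p'$ be close and $u:\mathcal S\to[0,B]$. For $0<\eta\le1/B$ and $X\subseteq\mathcal S$,*
$$|(p'-p)u|\le\eta\mathcal E_p(u)+\frac{2\theta}\eta,\qquad\mathcal E_{p'}(u)\le2\mathcal E_p(u)+2\theta B^2,\qquad p'(X)\le2p(X)+2\theta.\tag{2}$$
*For $0<b\le1/4$, let $u^\flat=u-bu^2/B\in[0,B]^{\mathcal S}$ and $\chi=1-2bu(s)/B\in[1-2b,1]$. Then*
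$$pu^\flat-u^\flat(s)\le\chi\,(pu-u(s))-\tfrac bB\mathcal E_p(u^\flat),\tag{3}$$
$$p'u^\flat-u^\flat(s)\le\chi\,(pu-u(s))+2\theta B/b.\tag{4}$$

*Proof.* Let $g=\sqrt{p'}-\sqrt p$, so that $p'-p=2g\sqrt p+g^2$. Applying this to $u-u(s)$ and using Cauchy–Schwarz gives $|(p'-p)u|\le2\sqrt{\theta\mathcal E_p(u)}+\theta B$. This implies the first bound in (2). The other two follow from $p'\le2p+2g^2$.

Expanding the square gives (3) with equality and with $\mathcal E_p(u)$ in place of $\mathcal E_p(u^\flat)$. Also $\mathcal E_p(u^\flat)\le\mathcal E_p(u)$, because $t\mapsto t-bt^2/B$ is 1-Lipschitz on $[0,B]$. Finally, (4) follows from (3) and (2) with $\eta=b/B$. ∎

### 6.2 Positive Costs

Choose $f\in[0,H]^{\mathcal S}$ and $\bar\rho\in\mathbb R$ to minimize $\bar\rho$ subject to
$$\tilde c_{sa}:=\bar\rho-r(s,a)+f(s)-\widetilde P_{sa}f\ \ge\ 4\sigma+\tfrac{2\sigma}H\mathcal E_{\widetilde P_{sa}}(f)\qquad\text{for all }s,a.\tag{5}$$
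Define
$$c_{sa}=\bar\rho-r(s,a)+f(s)-P_{sa}f,\qquad V_{sa}=\mathrm{Var}_{P_{sa}}[f],\qquad\lambda^\star=\bar\rho-\rho^\star.$$
Every stationary distribution $\nu$ of every policy in the true MDP satisfies
$$\rho^\star-\nu r=\nu c-\lambda^\star.\tag{6}$$

**Lemma 5.** *We have $\tilde c/2\le c\le3\tilde c/2$, $V\le(H/\sigma)\tilde c$, and $0<\lambda^\star\le17\sigma$.*

*Proof.* By (2) with $\eta=\sigma/H$, and by (5),
$$|c_{sa}-\tilde c_{sa}|\le\tfrac\sigma H\mathcal E_{\widetilde P_{sa}}(f)+2\sigma\le\tilde c_{sa}/2,\qquad V_{sa}\le2\mathcal E_{\widetilde P_{sa}}(f)+2\sigma^2H\le\tfrac H\sigma\tilde c_{sa}.$$
Applying (6) to an optimal policy gives $\lambda^\star>0$.

For the last bound, shift $h^\star$ into $[0,H]$ and let $g=(h^\star)^\flat$ with $B=H$ and $b=5\sigma$. Since $P_{sa}h^\star-h^\star(s)\le\rho^\star-r(s,a)$, inequality (3) gives
$$r(s,a)+P_{sa}g-g(s)\le\rho^\star+10\sigma-\tfrac{5\sigma}H\mathcal E_{P_{sa}}(g).$$
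The first two bounds in (2) then give
$$r(s,a)+\widetilde P_{sa}g-g(s)+\tfrac{2\sigma}H\mathcal E_{\widetilde P_{sa}}(g)\le\rho^\star+12\sigma+4\sigma^3.$$
So the pair $(g,\rho^\star+17\sigma)$ is feasible in (5). ∎

### 6.3 Blocks

For $X\subseteq\mathcal S$, consider the least expected total $\tilde c$-cost of leaving $X$ under $\widetilde P$. Let $\kappa(X)$ be its maximum over starting states in $X$, with $\kappa(\emptyset)=0$ and $\kappa(\mathcal S)=\infty$. Costs are positive, so when $\kappa(X)$ is finite a single deterministic policy is optimal from all starting states.

A *block decomposition* consists of a number $\Lambda\in[H,H/(\varepsilon\Gamma)]$ and disjoint nonempty *blocks*, with remainder $\mathcal U$, such that
$$\kappa(\mathcal C)\ge\Gamma\Lambda,\qquad\kappa(\mathcal C\setminus\{s\})\le\Lambda,\qquad\kappa(\mathcal U)\le\Lambda\tag{7}$$
for every block $\mathcal C$ and every $s\in\mathcal C$.

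**Lemma 6.** *If $\varepsilon\le\Gamma^{-S^2}$, a block decomposition can be computed from the pilot sample. If $P$ has diameter at most $H$ and $\varepsilon\le1/(9\Gamma)$, the single block $\mathcal S$ with $\Lambda=9H$ is a block decomposition.*

*Proof.* Start with the block $\mathcal S$ and $\Lambda=H\Gamma^{S^2-1}$. If the second condition in (7) fails, delete $s$ from $\mathcal C$. Otherwise, if the third fails, make $\mathcal U$ a new block. After either step, divide $\Lambda$ by $\Gamma$.

Each step preserves the first condition, and no block becomes empty. There are at most $S-1$ additions, and at most $S-1$ deletions from each block. So the process stops within $S^2-1$ steps, with $\Lambda\ge H$.

For the second claim, let $u\le H$ be the minimal expected hitting time of a state $y$ under $P$. Along an optimal policy for this problem, (4) with $b=1/4$ shows that $u^\flat$ has drift at most $-1/2+8\sigma^2\le-1/4$ under $\widetilde P$ outside $y$. The expected hitting time under $\widetilde P$ is thus at most $4H$. The terms involving $f$ in $\tilde c$ telescope, and $\bar\rho\le2$, so the expected cost is at most $9H$. ∎

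Fix a block $\mathcal C$, and let $\xi_{sa}=\widetilde P_{sa}(\mathcal S\setminus\mathcal C)$. The *reflected kernel* $P^{\mathcal C}$ is obtained from $\widetilde P$ by turning each transition out of $\mathcal C$ into a self-loop. A *flow* is a distribution on $\mathcal C\times\mathcal A$ that is stationary for $P^{\mathcal C}$. Let $\mathcal F$ be the polytope of flows.

A vertex of $\mathcal F$ uses at most one action per state. Indeed, if it visits $k$ states, the equality constraints restricted to its support have rank at most $k$. Define
$$\lambda_{\mathcal C}=\min_{\mu\in\mathcal F}\mu c,\qquad\mathcal K=\Big\{\mu\in\mathcal F:\ \mu\tilde c\le3\min_{\mu'\in\mathcal F}\mu'\tilde c\Big\}.$$
The learner knows $\mathcal K$. This set contains every minimizer over $\mathcal F$ of every cost vector between $\tilde c/2$ and $3\tilde c/2$.

**Lemma 7.**

1. *$|\lambda_{\mathcal C}-\lambda^\star|\lesssim\varepsilon$.*
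2. *Every $\mu\in\mathcal K$ satisfies $\mu\tilde c\lesssim\sigma$, $\mu V\lesssim H$ and $\mu\xi\lesssim\sigma/(\Gamma\Lambda)$.*
3. *Some $\mu\in\mathcal K$ has full support. For every $\emptyset\ne X\subsetneq\mathcal C$, some $\mu\in\mathcal K$ sends mass at least $\sigma/(4\Lambda)$ per step from $X$ to $\mathcal C\setminus X$.*

*Proof.* We first show that
$$\mu\xi\le\frac{2\mu\tilde c}{\Gamma\Lambda}\qquad\text{for all }\mu\in\mathcal F,\tag{8}$$
and that under $P^{\mathcal C}$ any state can be reached from any other at expected cost at most $2\Lambda$. Both claims are immediate if $\xi=0$.

Otherwise, the least expected cost $v(x)$ of leaving $\mathcal C$ from $x$ is finite, since one can repeatedly aim for a pair with $\xi_{sa}>0$. For $x\ne y$, let $p_{xy}$ be the probability that the cheapest way out of $\mathcal C\setminus\{y\}$ from $x$ ends at $y$. Then $v(x)\le\Lambda+p_{xy}v(y)$. Hence
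$$\mathrm{sp}(v)\le\Lambda,\qquad\min v\ge\Gamma\Lambda/2,\qquad1-p_{xy}\le2\Lambda/v(y)\le1/2.$$
Repeating such attempts under $P^{\mathcal C}$ reaches $y$ at expected cost at most $2\Lambda$. Averaging the Bellman inequality $v(s)\le\tilde c_{sa}+P^{\mathcal C}_{sa}v-\xi_{sa}v(s)$ over $\mu$ gives (8).

*Part 1.* Shift $u=f-h^\star$ into $[0,2H]$. Then $P_{sa}u-u(s)\ge\lambda^\star-c_{sa}$, with equality for the actions of a Bellman-optimal policy. We apply (4) with $b=\beta$ and then pass from $\widetilde P$ to $P^{\mathcal C}$. Averaged over a flow $\mu$, these two steps introduce errors of at most $4\theta H/\beta\le\varepsilon$ and $2H\mu\x\le\beta\mu c$, where $\mu\x$ denotes $\mu\xi$ and the second bound uses (8).

Using $u$ and a flow of the Bellman-optimal policy gives $(1-3\beta)\lambda_{\mathcal C}\le\lambda^\star+\varepsilon$. Using $2H-u$ and a minimizing flow gives $(1-2\beta)\lambda^\star\le(1+\beta)\lambda_{\mathcal C}+\varepsilon$. Since $\beta\lambda^\star\le2\varepsilon$, part 1 follows.

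*Part 2* follows from part 1, Lemma 5 and (8).

*Part 3.* Let $\mu^\circ$ minimize $\tilde c$ over $\mathcal F$. The uniform policy has a flow of full support, and mixing a little of it into $\mu^\circ$ proves the first claim.

For the second, travel back and forth between some $x\in X$ and $y\in\mathcal C\setminus X$. A round trip has expected cost at most $4\Lambda$ and leaves $X$ at least once. The long-run frequencies therefore form a flow $\mu'$ that sends mass at least $\mu'\tilde c/(4\Lambda)$ out of $X$. Mix it into $\mu^\circ$ with weight $\sigma/\mu'\tilde c$. This raises the cost by at most $\sigma\le\mu^\circ\tilde c$, so the mixture lies in $\mathcal K$. ∎

## 7 Learning Within a Block

For a block $\mathcal C$, put
$$d=|\mathcal C|A,\qquad R=dL+2\log(1/\omega),\qquad\eta=\varepsilon/H,$$
and index its state-action pairs by $i$. A sample $s'$ from $i=(s,a)$ gives the unbiased estimate $\bar\rho-r(s,a)+f(s)-f(s')$ of $c_i$.

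A centered random variable $X$ with $|X|\le1$ satisfies $\mathbb Ee^X\le e^{\mathbb EX^2}$. Hence the average $\hat c_i$ of $n'$ fresh estimates satisfies
$$\mathbb P\big(|\hat c_i-c_i|>\eta V_i+t\varepsilon\big)\le2e^{-tn'\varepsilon^2/H}.\tag{9}$$
A *clipped* estimate is the projection of $\hat c_i$ onto $[\tilde c_i/2,3\tilde c_i/2]$. By Lemma 5, it also satisfies (9).

### 7.1 Trials

A *trial* produces a candidate flow and a score. Each pair has batches $j=0,1,\dots$. Batch $j$ consists of $2^jn$ fresh samples and has capacity $2^j/d$. Initially, batch $0$ of each pair is open. Phase $k$ runs as follows.

1. Choose a vertex $\mu_k$ of $\mathcal F$ that minimizes the clipped cost estimates from the open batches.
2. Charge $\alpha_k\mu_k(i)$ to the open batch of each pair $i$. Take $\alpha_k$ as large as possible subject to the capacities and to $\sum_{l\le k}\alpha_l\le1$.
3. If the weights $\alpha_l$ sum to one, stop. Otherwise replace each full batch by the next batch of that pair.

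The candidate $\mu$ equals $\mu_k$ with probability $\alpha_k$. To score it, let $n_1=RH/\varepsilon^2$ and draw $\lceil n_1\mu(i)\rceil$ fresh samples from each pair. The score is $\sum_i\mu(i)\hat c_i$, computed from these samples without clipping.

**Lemma 8.** *A trial uses $O(RH/\varepsilon^2)$ samples, and its candidate lies in $\mathcal K$. There is an absolute constant $K_1$ such that*
$$\mathbb P\big(|\mathrm{score}-\mu c|>(K_1+t)\varepsilon\big)\le2e^{-tR}\qquad(t\ge0),\tag{10}$$
$$\mathbb P\big(|\mathrm{score}-\lambda^\star|>K_1\varepsilon\big)\le10e^{-L}.\tag{11}$$

*Proof.* Suppose pair $i$ fills $J_i$ batches. The total charge is at most one, so $\sum_i(2^{J_i}-1)\le d$. Thus the phases terminate and use at most $\sum_i(2^{J_i+1}-1)n\le3dn$ samples. Scoring uses at most $n_1+d$ more. Clipping ensures that each $\mu_k$ lies in $\mathcal K$.

Each scoring sample has weight at most $1/n_1$. The exponential moment bound behind (9) therefore gives
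$$\mathbb P\big(|\mathrm{score}-\mu c|>\eta\,\mu V+t\varepsilon\big)\le2e^{-tR}.$$
Since $\eta\,\mu V\lesssim\varepsilon$ by Lemma 7, this proves (10).

For (11), regard all batches as drawn in advance. Let $\hat c_{ij}$ be the estimate from batch $j$ of pair $i$, and set
$$Y_{ij}=\Big(\frac{|\hat c_{ij}-c_i|-\eta V_i}\varepsilon-1\Big)_+.$$
By (9), $\mathbb EY_{ij}\le2^{1-j}e^{-2^jL}$. Let $\mu^\star$ minimize $c$ over $\mathcal F$, and let $j_k(i)$ be the batch of pair $i$ that is open in phase $k$. The choice of $\mu_k$ gives
$$\mu_kc-\lambda_{\mathcal C}\le O(\varepsilon)+\varepsilon\sum_i\big(\mu_k(i)+\mu^\star(i)\big)Y_{i,j_k(i)}.$$
Because of the capacities, at the randomly selected phase the last sum has expectation at most
$$\sum_{i,j}\Big(\frac{2^j}d+\mu^\star(i)\Big)\mathbb EY_{ij}\le8e^{-L}.$$
By Markov's inequality, $0\le\mu c-\lambda_{\mathcal C}\lesssim\varepsilon$ except with probability $8e^{-L}$. Combining this with the scoring bound at $t=1$ and Lemma 7 proves (11). ∎

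### 7.2 The Algorithm

Run one trial in an arbitrary block, and call its score $\hat\lambda$. From now on we also condition on a value with $|\hat\lambda-\lambda^\star|\le K_1\varepsilon$. Then treat each block separately, using fresh samples.

1. **Verify.** Repeat trials until a score is at most $\hat\lambda+2K_1\varepsilon$. Call the accepted candidate $\mu^{\rm sol}$.
2. **Cover.** Form clipped estimates $\hat c$ from $n$ samples per pair. Among flows in $\mathcal K$ whose $\hat c$-cost is within $\varepsilon$ of the minimum, let $\mu^{(i)}$ maximize coordinate $i$. Set $\mu^{\rm cov}=\frac1d\sum_i\mu^{(i)}$.
3. **Mix.** With $w=\omega/(4d)$, set $\mu_{\mathcal C}=(1-w)\mu^{\rm sol}+w\mu^{\rm cov}$. For $s\in\mathcal C$, let $\pi(a\mid s)\propto\mu_{\mathcal C}(s,a)$.

On $\mathcal U$, use a policy that depends only on the pilot sample, gives every action positive probability, and leaves $\mathcal U$ at expected $\tilde c$-cost at most $2\Lambda$ under $\widetilde P$. A small perturbation of the optimal exit policy has these properties.

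Given our conditioning, the outputs of different blocks are independent.

**Lemma 9.** *For each block there are a vector $\bar\mu$, fixed by the pilot sample and $P$, and a random variable $W\ge0$, depending only on that block's run of steps 1–3, such that $\mathbb P(W>t)\le4de^{-tR}$ and the following hold.*

1. *$\mu_{\mathcal C}\,c\le\lambda^\star+O((1+W)\varepsilon)$.*
2. *$\dfrac{\omega^2}{d^3(1+W)}\,\bar\mu\ \lesssim\ \mu_{\mathcal C}\ \lesssim\ (1+W)\,\bar\mu$.*
3. *$\mu_{\mathcal C}\in\mathcal K$, and $\mu_{\mathcal C}\gtrsim N^{-5}\mu$ for every $\mu\in\mathcal K$.*

*Proof.* Define
$$\bar\mu(i)=\max\{\mu(i):\mu\in\mathcal K,\ \mu c\le\lambda_{\mathcal C}+\varepsilon\}.$$
Mixing a flow with weight $1/t$ into a minimizer of $c$ shows that, for $t\ge1$,
$$\mu\in\mathcal K,\quad\mu c\le\lambda_{\mathcal C}+t\varepsilon\quad\Longrightarrow\quad\mu\le t\bar\mu.\tag{12}$$

For the estimates in step 2, let $Z=1+\max_{\mu\in\mathcal K}|\mu\hat c-\mu c|/\varepsilon$. Clipping and Lemma 7 give $Z\lesssim N$ always. By (9), $\mathbb P(Z>K_2+t)\le2de^{-tL}$ for an absolute constant $K_2$.

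A flow in $\mathcal K$ that is within $\varepsilon$ of optimal for one of $c,\hat c$ is within $2Z\varepsilon$ of optimal for the other. This fact, and the mixing argument applied to $\hat c$, give
$$\mu^{\rm cov}c\le\lambda_{\mathcal C}+2Z\varepsilon,\qquad\mu^{\rm cov}\ge\frac{\bar\mu}{2Zd},\qquad\mu_{\mathcal C}\ge\frac{\omega\bar\mu}{8Zd^2}.\tag{13}$$

By (11), each trial is accepted with probability at least $1/2$. So conditioning on acceptance at most doubles probabilities. An accepted score is at most $\lambda^\star+3K_1\varepsilon$. By (10), the variable
$$E=\big((\mu^{\rm sol}c-\lambda^\star)/\varepsilon-4K_1\big)_+$$
therefore satisfies $\mathbb P(E>t)\le4e^{-tR}$.

Let $W=\max\{E,\ \omega(Z-K_2)_+/d\}$. Its tail bound follows from $dL/\omega\ge R$ and $d\ge2$. Part 1 follows from (13) and Lemma 7. The upper bound in part 2 then follows from (12). The lower bound follows from (13), since $Z\lesssim d(1+W)/\omega$.

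Finally, $\mathcal K$ is convex, and each $\mu\in\mathcal K$ has $\mu c\lesssim N\varepsilon$, so $\mu\lesssim N\bar\mu$ by (12). Part 3 follows from (13), because $Z$, $d$ and $1/\omega$ are all $O(N)$. ∎

## 8 The Stationary Distribution of the Output

By part 3 of Lemmas 7 and 9, $\pi$ gives every action positive probability. It therefore has a unique stationary distribution $\nu$ in the true MDP. The next lemma holds for every outcome of the block computations.

**Lemma 10.** *If $\nu(\mathcal C)>0$, then*
$$(1-5\beta)\mu_{\mathcal C}\le\nu(\cdot\mid\mathcal C)\le(1+5\beta)\mu_{\mathcal C}.$$
*Moreover, $\sum_{s\in\mathcal U,a}\nu(s,a)c_{sa}\le\varepsilon$ and $\nu(\mathcal U)\le\omega/2$.*

*Proof.* Write $\mu=\mu_{\mathcal C}$ and $\nu_{\mathcal C}=\nu(\cdot\mid\mathcal C)$. Both use the policy $\pi$, so it suffices to compare their state marginals. We may assume $k=|\mathcal C|\ge2$. By part 3 of Lemmas 7 and 9, $\mu$ sends mass at least $\phi$ out of every nonempty proper subset of $\mathcal C$, for some $\phi\gtrsim\sigma/(N^5\Lambda)$.

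Fix $x\in\mathcal C$ and put $g=\mathbf 1_x/\mu(x)$, so that $\mu g=1$. Let $u$ solve the Poisson equation $P^{\mathcal C}_\pi u-u=1-g$ with $\min u=0$. Order its values as $u_1\ge\dots\ge u_k$. Considering the sets of the $j$ highest states, and then using stationarity, gives
$$\frac{\phi\,\mathrm{sp}(u)^2}k\le\phi\sum_{j<k}(u_j-u_{j+1})^2\le\sum_{s,y}\mu(s)P^{\mathcal C}_\pi(s,y)(u(s)-u(y))^2=2\sum_s\mu(s)u(s)(g(s)-1)\le2\,\mathrm{sp}(u).$$
Hence $u\le B:=2k/\phi\lesssim N^6\Lambda/\sigma$. We have $B\,\mu\xi\lesssim N^6/\Gamma$ and $\theta B/\beta^2\lesssim N^9\varepsilon\Lambda/H\le N^9/\Gamma$. For large $K_0$, it follows that
$$2B\,\mu\xi\le\beta,\qquad4\theta B/\beta\le\beta.\tag{14}$$

Let $v$ be either $u$ or $B-u$ on $\mathcal C$, extended by zero elsewhere. On $\mathcal C$ we have $\widetilde P_\pi v\le P^{\mathcal C}_\pi v$. So (4) with $b=\beta$ gives
$$P_\pi v^\flat-v^\flat\le\chi\,(P^{\mathcal C}_\pi v-v)+2\theta B/\beta\qquad\text{on }\mathcal C.$$
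At $s\notin\mathcal C$, the left side is at most $B\,P_\pi(s,\mathcal C)$.

Let $\Theta=\max_{s\in\mathcal C}\nu_{\mathcal C}(s)/\mu(s)$. Under $\nu$, the rate of entering $\mathcal C$ equals the rate of leaving it. By (2), this rate is at most $\nu(\mathcal C)(2\Theta\,\mu\xi+2\theta)$. Averaging over $\nu$ and using (14), we obtain
$$0\le\nu_{\mathcal C}\big[\chi\,(P^{\mathcal C}_\pi v-v)\big]+\beta\Theta+\beta.$$
For $v=u$, this gives $(1-2\beta)\nu_{\mathcal C}g\le1+\beta\Theta+\beta$. Maximizing over $x$ yields $\Theta\le(1+\beta)/(1-3\beta)\le1+5\beta$. For $v=B-u$, it gives $\nu_{\mathcal C}g\ge1-3\beta-\beta\Theta\ge1-5\beta$. This proves the first claim.

Now let $u\in[0,2\Lambda]^{\mathcal S}$ be the expected $\tilde c$-cost of leaving $\mathcal U$ under $\widetilde P_\pi$. Note that $\theta\Lambda\le N\sigma/\Gamma$ and $\tilde c\ge4\sigma$. On $\mathcal U$, inequality (4) with $b=1/4$ gives
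$$P_\pi u^\flat-u^\flat\le-\tilde c_\pi/2+16\theta\Lambda\le-\tilde c_\pi/4,$$
where $\tilde c_\pi(s)=\sum_a\pi(a\mid s)\tilde c_{sa}$. At a state of a block, the left side is at most $2\Lambda$ times the probability of leaving that block. Averaging over $\nu$ gives
$$\sum_{s\in\mathcal U,a}\nu(s,a)\tilde c_{sa}\le8\Lambda\sum_{\mathcal C}\nu(\mathcal C)(4\mu_{\mathcal C}\xi+2\theta)\lesssim N\sigma/\Gamma.$$
Both remaining claims follow for large $K_0$. ∎

The weights $\nu(\mathcal C)$ remain unknown. We now show that they cannot favor the blocks with large errors. Write $W_{\mathcal C}$ for the variable of Lemma 9.

**Lemma 11.** *With probability at least $1-O(e^{-L})$, we have $\sum_{\mathcal C}\nu(\mathcal C)W_{\mathcal C}\le2$.*

*Proof.* A block disjoint from the closed communicating class always has $\nu(\mathcal C)=0$. For any other block, the hitting times $T$ in (1) are finite, and we define
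$$\Phi_{\mathcal C}=\Big(\sum_{s\in\mathcal C,a}\bar\mu(s,a)(1+P_{sa}T)\Big)^{-1}\in(0,1].$$
The function $T$ depends only on the policy outside $\mathcal C$. Hence $\Phi_{\mathcal C}$ is independent of $W_{\mathcal C}$. By (1), Lemma 10 and part 2 of Lemma 9,
$$\frac{\Phi_{\mathcal C}}{1+W_{\mathcal C}}\ \lesssim\ \nu(\mathcal C)\ \lesssim\ \frac{d^3(1+W_{\mathcal C})}{\omega^2}\,\Phi_{\mathcal C}.$$
Since $\mathbb P(W_{\mathcal C}\le1)\ge1/2$, the left inequality gives $\mathbb E\Phi_{\mathcal C}\lesssim\mathbb E\nu(\mathcal C)$. The right inequality and the tail bound for $W_{\mathcal C}$ give
$$\mathbb E\big[\nu(\mathcal C)W_{\mathcal C}\mathbf 1\{W_{\mathcal C}>1\}\big]\lesssim\frac{d^4e^{-R}}{\omega^2}\,\mathbb E\Phi_{\mathcal C}=d^4e^{-dL}\,\mathbb E\Phi_{\mathcal C}\lesssim e^{-L}\,\mathbb E\nu(\mathcal C).$$
Sum over blocks, use $\sum_{\mathcal C}\nu(\mathcal C)\le1$, and apply Markov's inequality. ∎

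## 9 Proofs of Main Results

*Proof of Theorem 2.* Since $N\ge4$, for large $K$ the hypothesis implies $\varepsilon\le\Gamma^{-S^2}$. Use the decomposition of Lemma 6 and the algorithm of Section 7.2. The two events on which we conditioned, and the event of Lemma 11, fail with total probability $O(e^{-L})$.

When they hold, Lemmas 9–11 give
$$\nu c\le\varepsilon+(1+5\beta)\sum_{\mathcal C}\nu(\mathcal C)\big(\lambda^\star+O((1+W_{\mathcal C})\varepsilon)\big)\le\lambda^\star+O(\varepsilon).$$
By (6), $\pi$ is $O(\varepsilon)$-optimal. Each $\mu^{\rm sol}$ is a vertex and so uses at most one action per state. Lemma 10 therefore gives
$$\mathrm{rand}(\pi)\le\nu(\mathcal U)+(1+5\beta)\omega/4\le\omega.$$

It remains to count samples. Suppose there are $J$ blocks, and let
$$G=\big(NL+2J\log(1/\omega)\big)H/\varepsilon^2.\tag{15}$$
The pilot sample, the trial defining $\hat\lambda$, the covering steps, and the first trial in each block use $O(G)$ samples in total. By (11), a block has at most $20e^{-L}$ further trials in expectation. By Markov's inequality, these use more than $G$ samples with probability $O(e^{-L})$. We stop with an arbitrary policy if they would do so.

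The total failure probability is $O(e^{-L})\le\delta$ for large $K_0$. Since $J\le S$, replacing $\varepsilon$ by a small constant multiple of itself completes the proof. ∎

*Proof of Theorem 3.* Set $H=D$ and use the single block of Lemma 6, which requires only $\varepsilon\le1/(9\Gamma)$. The preceding proof applies with $J=1$. Since $\log(1/\omega)\le N$, the quantity (15) is $O(NLD/\varepsilon^2)$. ∎

Theorem 1 is proved in Appendix A.

## 10 Conclusion

At high accuracy, adaptivity removes the whole $\log(SA)$ factor from the span-based sample complexity, provided the policy may randomize. Limiting its randomization rate to $\omega\ge1/S$ costs an additive term of order $SH\varepsilon^{-2}\log(1/\omega)$. We do not know whether Theorem 2 extends to polynomially small or constant $\varepsilon$. Such an extension would have to treat MDPs whose time scales have no gap.

## References

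- M. G. Azar, R. Munos and H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- P. L. Bartlett and A. Tewari (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.
- E. Even-Dar, S. Mannor and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal (1994). Computing with noisy information. *SIAM J. Comput.* 23.
- M. I. Freidlin and A. D. Wentzell (1984). *Random Perturbations of Dynamical Systems*. Springer.
- T. Jaksch, R. Ortner and P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- Y. Jin and A. Sidford (2021). Towards tight bounds on the sample complexity of average-reward MDPs. *ICML*.
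- M. Kac (1947). On the notion of recurrence in discrete stochastic processes. *Bull. Amer. Math. Soc.* 53.
- Z. Karnin (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- E. Kaufmann, O. Cappé and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- M. L. Puterman (1994). *Markov Decision Processes*. Wiley.
- E. Solan and N. Vieille (2003). Perturbed Markov chains. *J. Appl. Probab.* 40.
- J. Wang, M. Wang and L. F. Yang (2022). Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603.
- T. Wang (2026). Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486.
- G. Zamir, V. Boone, M. Zurek and Y. Chen (2026). Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165.
- M. Zurek and Y. Chen (2024). Span-based optimal sample complexity for weakly communicating and general average reward MDPs. arXiv:2403.11477.
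- M. Zurek and Y. Chen (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## Appendix A: Lower Bound Proofs

### A.1 Notation

We may assume that the algorithm makes finitely many queries in expectation on every MDP in $\mathfrak M_H$. Let $n_{sa}$ count its queries to $(s,a)$, and let $\mathrm{kl}$ denote the Bernoulli KL divergence.

We use the following change-of-measure inequality (Kaufmann, Cappé and Garivier, 2016, Lemma 1). For kernels $P,P'$ with mutually absolutely continuous rows, and any event $E$ determined by the output,
$$\sum_{s,a}\mathbb E_P[n_{sa}]\,\mathrm{KL}(P_{sa}\|P'_{sa})\ge\mathrm{kl}\big(\mathbb P_P(E),\mathbb P_{P'}(E)\big).\tag{16}$$
Since $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$, we also have
$$p\ge\tfrac12,\quad p'\le u\le\tfrac1{16}\quad\Longrightarrow\quad\mathrm{kl}(p,p')\ge\tfrac14\log(1/u).\tag{17}$$

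Set $m=\lfloor S/2\rfloor\ge S/3$, $q=1/H\le1/2$ and $\alpha=50\varepsilon\le1/2$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$\max\{\mathrm{kl}(q,q(1+\alpha)),\ \mathrm{kl}(q(1+\alpha),q)\}\le\tfrac83q\alpha^2.\tag{18}$$

Both constructions have $m$ gadgets, indexed cyclically. Gadget $i$ has a state $x_i$ of reward $0$ and a state $y_i$ of reward $1$. Unspecified probability goes to a self-loop. If $S$ is odd, we add a copy of $y_1$ that is never entered. This changes neither the span nor any argument below.

### A.2 Construction for Theorem 1(a)

For $z\in\{1,2\}^m$ and a small $\zeta>0$, define $\mathcal M_z$ as follows.

- From $y_i$, every action moves to $x_i$ with probability $q$.
- From $x_i$, action $z_i$ moves to $y_i$ with probability $q(1+\alpha)$, and to $x_{i+1}$ with probability $\zeta$.
- From $x_i$, every other action moves to $y_i$ with probability $q$, and to $x_{i+1}$ with probability $\zeta^2$.

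As $\zeta\to0$, the KL divergences between the two kinds of rows at $x_i$ converge to those in (18). Fix $\zeta\le1/(12m)$ so small that both are at most $3q\alpha^2$.

The optimality equation is solved by
$$\rho^\star=\frac{1+\alpha}{2+\alpha},\qquad h(x_i)=0,\qquad h(y_i)=\frac1{q(2+\alpha)}.$$
Every policy is irreducible on the gadgets, so this solution is unique up to an additive constant. Hence $\mathcal M_z\in\mathfrak M_H$. At $x_i$, each action other than $z_i$ has Bellman gap $\alpha/(2+\alpha)$.

### A.3 Decoder

Given $\pi$, let $\hat z_i$ be the more likely of actions $1$ and $2$ at $x_i$, with ties resolved in favor of $1$. Let $\mathrm{dist}$ denote Hamming distance.

**Lemma 12.** *If $\pi$ is $\varepsilon$-optimal in $\mathcal M_z$ and $\mathrm{rand}(\pi)\le\omega$, then $\mathrm{dist}(\hat z,z)\le4\omega m$.*

*Proof.* Let $\nu$ be the stationary distribution and $p_i=\pi(z_i\mid x_i)$. Balance at $y_i$ gives $\nu(y_i)=(1+\alpha p_i)\nu(x_i)$. The suboptimality of $\pi$ is its average Bellman gap under $\nu$. These two facts give
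$$\sum_i\nu(x_i)\ge\frac25,\qquad\sum_i\nu(x_i)(1-p_i)\le\frac{(2+\alpha)\varepsilon}\alpha\le\frac1{20}.\tag{19}$$
The stationary flow from each gadget to the next is the same all around the cycle. Therefore
$$F=\nu(x_i)\big(p_i+\zeta(1-p_i)\big)$$
does not depend on $i$. By (19), $mF\ge\sum_i\nu(x_i)p_i\ge1/3$. It follows that
$$\nu(x_i)p_i\ge F-\zeta\ge\frac1{4m}\qquad\text{for every }i.$$
If $\hat z_i\ne z_i$, then some most likely action at $x_i$ differs from $z_i$, so $1-\max_a\pi(a\mid x_i)\ge p_i$. Each such $i$ thus contributes at least $1/(4m)$ to $\mathrm{rand}(\pi)$. ∎

### A.4 Proof of Theorem 1(a)

Let $t=\lfloor4\omega m\rfloor$ and $u=(t+1)/m$. Then $u\le7/\min\{S,1/\omega\}\le1/16$. Write $z^i$ for $z$ with coordinate $i$ flipped, and define
$$E_{z,i}=\{\hat z_i=z_i,\ \mathrm{dist}(\hat z,z)\le t\}.$$
We average over uniformly random $z$ and $i$. By Lemma 12, the average of $\mathbb P_z(E_{z,i})$ is at least $(1-\delta)(1-t/m)\ge1/2$.

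In terms of $z'=z^i$, the same event is $\{\hat z_i\ne z'_i,\ \mathrm{dist}(\hat z,z')\le t+1\}$. For fixed $z'$, at most $t+1$ of these $m$ events occur at once. So the average of $\mathbb P_{z^i}(E_{z,i})$ is at most $u$.

The MDPs $\mathcal M_z$ and $\mathcal M_{z^i}$ differ only at $x_i$. Averaging (16), and using the joint convexity of $\mathrm{kl}$ and (17), gives
$$\frac{3q\alpha^2Q}m\ \ge\ \frac14\log\frac1u\ \ge\ \frac18\log\min\{S,1/\omega\}.$$
Substituting the values of $m$, $q$ and $\alpha$ proves (a). ∎

*Remark.* At $\zeta=0$ the optimality equation has the same solution, but every gadget is closed. Applying (19) to each gadget gives $p_i\ge7/8$ for all $i$. The proof above then applies with $t=0$, and yields $\Omega(SH\varepsilon^{-2}\log S)$ even for $\omega=1$. So Theorem 2 fails if weak communication is replaced by the assumption of constant optimal gain and bounded span.

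### A.5 Proof of Theorem 1(b)

In the MDP $\mathcal M_0$, every action moves from $x_i$ to $y_i$ with probability $q$. From $y_i$, with probability $q$, action $1$ moves to $x_i$ and every other action moves to $x_{i+1}$. For each of the $mA$ pairs $j=(x_i,a)$, obtain $\mathcal M_j$ by raising that pair's transition probability to $q(1+\alpha)$. In all these MDPs the gadget states communicate.

Balancing the total flow into and out of the states $y_i$ shows that every stationary distribution in $\mathcal M_j$ satisfies
$$\nu r=\tfrac12+\tfrac\alpha2\nu(j).$$
In particular, the states $x_i$ have total mass at most $1/2$, so $\rho^\star\le1/2+\alpha/4$. Staying in the planted gadget achieves $\nu(j)=1/(2+\alpha)$. Hence every stationary distribution of an $\varepsilon$-optimal policy has
$$\nu(j)\ge\frac1{2+\alpha}-\frac{2\varepsilon}\alpha>\frac14.\tag{20}$$

To bound the span, travel around the cycle from $s$ to $s'$ while avoiding the pair $j$. The travel time $\tau$ has mean at most $2m/q$. Along the way, the function $h_0=\frac1{2q}\mathbf 1_{\{y_1,\dots,y_m\}}$ satisfies $r+Ph_0-h_0=1/2$. The optimality equation therefore gives
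$$h^\star(s')-h^\star(s)\le\mathbb E\sum_{k<\tau}(\rho^\star-r_k)\le\frac\alpha4\cdot\frac{2m}q+\frac1{2q}\le H,$$
where $r_k$ is the reward at step $k$ and we used $\alpha m\le1$. The same bound holds in $\mathcal M_0$. So all these MDPs lie in $\mathfrak M_H$.

Let $E_j$ be the event that the output is $\varepsilon$-optimal in $\mathcal M_j$. We claim that these events are disjoint. A policy has the same recurrent classes in all the MDPs, so fix one class. Passing from $\mathcal M_j$ to $\mathcal M_0$ only lengthens the sojourns at the state of $j$, which cannot decrease $\nu(j)$. Thus on $E_j$, inequality (20) also holds in $\mathcal M_0$. There the states $x_i$ have total mass $1/2$, so (20) holds for at most one $j$.

It follows that $\mathbb P_0(E_j^c)\ge1/2$ for at least $mA-1\ge mA/2$ indices $j$, while $\mathbb P_j(E_j^c)\le\delta$. For each such $j$, inequalities (16)–(18) give
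$$\tfrac83q\alpha^2\,\mathbb E_0[n_j]\ge\tfrac14\log(1/\delta).$$
Summing over these indices proves (b). ∎
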